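# The number of integer variables needed to express max-min fairness

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The max-min fairness condition is usually added to a network design model with one binary variable per link and path. This paper determines how many integer variables are really needed when the paths are predefined and the capacities are variables. For every network, the minimum over all mixed-integer convex formulations, of any size, is exactly $\lceil\log_2N\rceil$, where $N$ counts the ways in which an ordering of the links can select the first link of every path. No rule that respects the capacities and guarantees each flow a fixed positive fraction of its fair size can be formulated with fewer. For $E$ links and $P\ge E$ paths the worst case is $E\log_2\min(P/E,E)\pm3E$, and a formulation of polynomial size meets this bound. Finally, for any bounded rational linear programme with $r$ inequalities, $m$ linear outcomes and right-hand sides ranging over a rational polytope, $2m+3r$ binary variables and polynomial size suffice. An example with a single variable capacity shows that the order $m+r$ cannot be improved in general.

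## 1. INTRODUCTION

In a network carrying elastic traffic, the operator chooses the capacities of links, while the sizes of flows are settled by congestion control. A common model of the result is max-min fairness (MMF): the vector of flow sizes, sorted in non-decreasing order, is lexicographically maximal among all feasible vectors.

If the capacities are known, the fair vector is easy to compute. Tomaszewski [1] shows that for any convex solution space and $m$ concave outcomes, $O(m^2)$ elementary optimisation problems are enough. An iterative procedure, however, cannot simply be placed among the constraints of a design model that has an objective of its own. For that purpose the MMF condition has to be written as a system of constraints.

Reference [1] also presents such a system for predefined paths. It rests on the bottleneck criterion [2]. A link is a *bottleneck* of a path that uses it if the link is saturated and carries no flow larger than the flow of that path. A feasible flow vector is fair if and only if every path has a bottleneck. For $E$ links and $P$ paths, the choice of bottlenecks is recorded in [1] by $EP$ binary variables, and the resulting programme serves there to illustrate the cost of imposing fairness directly.

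Later models of traffic engineering subject to MMF [3,4] likewise use a binary variable for each link and flow. Logarithmic encoding of each disjunction [5] reduces the number to $\sum_p\lceil\log_2|p|\rceil$, where $|p|$ is the number of links of path $p$. This is still at least one variable for every path with more than one link. We know of no earlier formulation with fewer, and of no earlier lower bound for this condition.

Three questions are therefore studied below. How many integer variables does the MMF condition require in a given network? Can any be saved by accepting approximate fairness, or another notion such as proportional fairness [6]? What happens for a general linear programme, where there are no links to serve as bottlenecks?

## 2. PROBLEM AND FORMULATION

A *network* consists of links $e=1,\dots,E$ and paths $p=1,\dots,P$. As in [1], only their incidence matters, so a path is treated as a non-empty set of links. Capacities are scaled so that $c\in[0,1]^E$. The load of link $e$ is $\ell_e(x)=\sum_{p\ni e}x_p$, and $x$ is *feasible* if $x\ge0$ and $\ell(x)\le c$. The unique fair vector is denoted by $x^*(c)$. Logarithms are to base 2.

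A *formulation with $k$ integer variables* is a convex set $K$ of vectors $(c,x,v,u)$, where $u\in\mathbb R^k$ and $v$ has any finite dimension. It *describes* the pair $(c,x)$ if $(c,x,v,u)\in K$ for some $v$ and some $u\in\mathbb Z^k$. It is *linear* if $K$ is a polyhedron, and its *size* is then the number of its variables and constraints. A product of a capacity and a binary variable can be linearised without new integer variables. The definition therefore covers models in which capacities appear as right-hand sides and as coefficients of binary variables.

A formulation is *exact* if it describes precisely the pairs $(c,x^*(c))$, $c\in[0,1]^E$. It is *starvation-free* if there is an $\varepsilon>0$ such that, for every $c\in[0,1]^E$, at least one pair $(c,x)$ is described, and in every such pair $x$ is feasible and

$$x_p\ge\varepsilon\min_{e\in p}c_e\qquad p=1,\dots,P.\tag{2.1}$$

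The constant $\varepsilon$ may depend on the network in any way. The bottleneck criterion gives $x^*_p(c)\ge\min_{e\in p}c_e/P$. Hence exact formulations are starvation-free, and so are formulations of feasible flows that approximate each fair flow within a fixed factor. Proportionally fair flows also satisfy (2.1) with $\varepsilon=1/P$.

An *assignment* $b$ selects a link $b(p)\in p$ for every path. It is *consistent* if there is a linear order of the links in which $b(p)$ is the first link of $p$, for all $p$. Let $N$ be the number of consistent assignments. For a star with $E$ links and one path for each pair of links, $N=E!$. For a line with all its sub-paths, $N$ is the $E$-th Catalan number.

The following answers are proved in Section 3.

* For every network, $\lceil\log N\rceil$ integer variables are necessary in any starvation-free formulation, and that many binary variables suffice in an exact one, possibly of exponential size (Proposition 2). In this measure, MMF is as cheap as any starvation-free rule.
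* At most $E+P-1$ binary variables suffice in an exact formulation of polynomial size. For $P\ge E$ the worst case is $E\log\min(P/E,E)\pm3E$, whether or not polynomial size is required (Proposition 4).
* On the star, maximising the total flow, as in [1], saves at most one integer variable (Proposition 5). On other networks, $\Omega(E+P)$ integer variables are needed even if only one capacity varies (Proposition 6).
* For a bounded rational linear programme with $r$ inequalities, $m$ linear outcomes and right-hand sides in a rational polytope, $2m+3r$ binary variables and polynomial size suffice (Proposition 9).

The lower bounds use the midpoint lemma of Lubin, Vielma and Zadik [7]: *among any $2^k+1$ pairs described by a formulation with $k$ integer variables, there are two whose midpoint is also described.* Indeed, two of the corresponding vectors $u$ agree modulo 2. The work lies in finding $N$ suitable pairs in an arbitrary network. Bounds of a different kind, which concern combinatorial polytopes and assume a limit on size, are given in Reference [8].

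Consistent assignments are familiar in other settings. They are the possible answers in the set-maxima problem [9,10] and the acyclic orientations of a hypergraph [11]. The bound $N\le\binom{E+P-1}{P}$ used below is attributed to Fredman in the set-maxima literature.

For a general linear programme, the natural approach is to write the optimality conditions of an ordered weighted averaging problem with rapidly decreasing weights. The model of Reference [12] leads to $r+O(m^2)$ complementarity conditions, and sorting networks [13] reduce this to $r+O(m\log m)$. Proposition 9 shows that the outcomes need not be sorted at all.

Much of the saving is already available in a simple explicit formulation. Its binary variables record only *how many* paths have their bottleneck on each link.

**Problem 1:** MMF constraints based on bottleneck counts.

**indices**

* $e=1,\dots,E$ links
* $p=1,\dots,P$ paths
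* $j=0,\dots,\lceil\log(d_e+1)\rceil-1$ binary digits for link $e$

**constants**

* $d_e$ number of paths that use link $e$

**variables**

* $c_e\in[0,1]$ capacity of link $e$
* $x_p\ge0$ flow of path $p$
* $z_e\in[0,1]$ upper bound on the flows on link $e$
* $\eta_{ep}\ge0$ fraction of path $p$ attributed to link $e\in p$
* $h_{ej}\ge0$ upper bound on the product $u_{ej}z_e$
* $u_{ej}\in\{0,1\}$ digit $j$ of the number of paths attributed to link $e$

**constraints**

$$
\begin{aligned}
&\ell_e(x)\le c_e,\qquad c_e-\ell_e(x)\le1-u_{ej}&&\text{(2.2a)}\\
&x_p\le z_e\quad(e\in p)&&\text{(2.2b)}\\
&\textstyle\sum_{e\in p}\eta_{ep}=1,\qquad\sum_{p\ni e}\eta_{ep}=\sum_j2^ju_{ej}&&\text{(2.2c)}\\
&h_{ej}\ge z_e+u_{ej}-1&&\text{(2.2d)}\\
&\textstyle\sum_px_p\ge\sum_e\sum_j2^jh_{ej}.&&\text{(2.2e)}
\end{aligned}
$$

Problem 1 has size $O(E+\sum_p|p|)$ and $\sum_e\lceil\log(d_e+1)\rceil$ binary variables. For a star with 64 links and 2016 paths, the counts compare as follows.

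| Formulation | Binary variables |
|---|---:|
| One per link and path [1] | 129 024 |
| The same, for pairs with $e\in p$ only | 4032 |
| Logarithmic encoding for each path [5] | 2016 |
| Problem 1 | 384 |
| Minimum, attained with polynomial size | 296 |

The general lower bound requires one capacity vector for each consistent assignment. These vectors are obtained from labels produced by a depth-first search. A label is a sequence of integers and the symbol $\infty$, and labels are compared lexicographically.

**Algorithm 1:** Labels the links for a consistent assignment $b$.

Step 0: Make all links unmarked.

Step 1: For $q=1,\dots,P$ call Visit$(q,\emptyset)$. For a path $q$ and a sequence $w$ of path indices, Visit$(q,w)$ reads $e:=b(q)$ and returns at once if $e$ is marked. Otherwise it:

1. marks $e$ and gives it the *stem* $(w,q,\infty)$;
2. calls Visit$(q',(w,q))$ for all paths $q'\ni e$, in increasing order;
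3. declares $e$ *finished*.

Step 2: Label each marked link $e$ with its stem followed by $\sigma_e(1),\dots,\sigma_e(P)$, where $\sigma_e(q)=0$ if $b(q)=e$ and $\sigma_e(q)=1$ otherwise. Give each unmarked link the stem and label $(\infty)$.

Let $\zeta^b_e$ denote the resulting label of link $e$.

## 3. PROOFS AND COMPLEXITY

The lower bound rests on a separation property of these labels.

**Proposition 1:** *For any two different consistent assignments $b$ and $b'$ there is a path $q$ such that*

$$\min_{e\in q}\max\{\zeta^b_e,\zeta^{b'}_e\}>\max\Big\{\min_{e\in q}\zeta^b_e,\ \min_{e\in q}\zeta^{b'}_e\Big\}.\tag{3.1}$$

**Proof.** No stem is a proper prefix of another, so labels with different stems compare as their stems do. A stem is the address of a call in the recursion tree, followed by $\infty$. Within one run, therefore, the marked links finish in increasing order of their stems.

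Let $\prec$ be an order that generates $b$, and call a link *open* if it is marked but not finished. If Visit$(q,\cdot)$ is called from link $e$, then $e\in q$, so $b(q)\preceq e$. Consequently the open links decrease in $\prec$ along the recursion stack, and $e$ is the least of them. At the moment of the call, $b(q)$ is thus either $e$ itself, or finished, or unmarked. In the last two cases it finishes before $e$. Every marked link calls Visit for all its paths, and unmarked links have the largest stem. Hence:

(A) *On every path $q$, the stem of $b(q)$ is strictly smaller than the stem of any other link.*

The runs for $b$ and $b'$ coincide until the first call Visit$(q,w)$ with $b(q)\ne b'(q)$. Such a call exists because the main loop reads every path. Path $q$ has not been read earlier, so none of its links is finished. Each of $b(q)$ and $b'(q)$ is therefore either unmarked or the link from which the call is made. If the call comes from the main loop, no link is open and both are unmarked.

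Suppose that both are unmarked. They receive the same stem $(w,q,\infty)$ in their respective runs. By (A), the right-hand side of (3.1) has this stem. Every link of $q$ differs from $b(q)$ or from $b'(q)$, so by (A) one of its two labels has a larger stem. This proves (3.1).

Otherwise, by symmetry, $b(q)=e$ is the calling link and $b'(q)$ is unmarked. Link $e$ has stem $(w,\infty)$ in both runs, and $b'(q)$ receives the smaller stem $(w,q,\infty)$. By (A), the right-hand side of (3.1) equals $\zeta^b_e$.

The digits $\sigma_e(q')$ with $q'<q$ agree in the two runs: if $e\in q'$ then $q'$ has already been read, and otherwise both digits equal 1. The digit $\sigma_e(q)$ is 0 for $b$ and 1 for $b'$. Thus $\zeta^{b'}_e>\zeta^b_e$. Every other link $f\in q$ has $\zeta^b_f>\zeta^b_e$ by (A). Again (3.1) follows. ∎

The exact number of integer variables can now be determined.

**Proposition 2:** *For every network, each starvation-free formulation has at least $\lceil\log N\rceil$ integer variables. There is an exact linear formulation with $\lceil\log N\rceil$ binary variables.*

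**Proof.** Replace the labels from all runs of Algorithm 1 by non-positive integers, preserving all comparisons among them. Fix $R>\max\{1,2/\varepsilon\}$ and put $c^b_e=R^{\zeta^b_e}$. For each consistent $b$, choose a described pair $(c^b,x^b)$.

Let $b\ne b'$, let $q$ be given by Proposition 1, and let $\mu$ be the larger of $\min_{e\in q}c^b_e$ and $\min_{e\in q}c^{b'}_e$. Let $(\bar c,\bar x)$ be the midpoint of the two pairs. Feasibility gives $\bar x_q\le\mu$. By (3.1), $\bar c_e\ge R\mu/2$ for all $e\in q$. Hence

$$\bar x_q\le\mu<\varepsilon R\mu/2\le\varepsilon\min_{e\in q}\bar c_e,$$

and the midpoint is not described. The midpoint lemma gives $2^k\ge N$.

For the upper bound, let $G_b$ be the set of pairs $(c,x)$ such that $c\in[0,1]^E$, $x$ is feasible, and $b(p)$ is a bottleneck of $p$ for every $p$. It is a polytope consisting of fair pairs.

Conversely, take a fair pair. Let $z_e$ be the largest flow on $e$ if $e$ is used and saturated, and $+\infty$ otherwise. By the bottleneck criterion, $\min_{e\in p}z_e=x_p$, and every link attaining this minimum is a bottleneck of $p$. Ordering the links by $z_e$ gives a consistent $b$ with $(c,x)\in G_b$. Thus the fair pairs form a union of $N$ polytopes.

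The standard disjunctive formulation [14] now applies. Give the assignments distinct codes $u^b\in\{0,1\}^{\lceil\log N\rceil}$ and require

$$(c,x)=\sum_b\xi^b,\qquad\xi^b\in\mu_bG_b,\qquad\mu_b\ge0,\qquad\sum_b\mu_b=1,\qquad u=\sum_b\mu_bu^b.$$

These constraints are linear. The codes are distinct vertices of a cube, so $u$ is integral exactly when one weight $\mu_b$ equals 1. ∎

This formulation may be exponentially large. The next two assertions concern small ones.

**Proposition 3:** *Problem 1 is an exact formulation.*

**Proof.** Take a solution of (2.2). Since $u_{ej}$ is binary, $h_{ej}\ge u_{ej}z_e$. Therefore

$$\sum_px_p\ge\sum_ez_e\sum_j2^ju_{ej}=\sum_p\sum_{e\in p}\eta_{ep}z_e\ge\sum_px_p,$$

and equality holds throughout. Each path $p$ has a link $e$ with $\eta_{ep}>0$, and for this link $z_e=x_p$. By (2.2c), some digit $u_{ej}$ equals 1, so $e$ is saturated by (2.2a). By (2.2b), it is a bottleneck of $p$.

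Conversely, given a fair pair, choose one bottleneck of each path. Let $\eta$ indicate these choices and let $u$ hold the digits of the resulting counts. Let $z_e$ be the largest flow on $e$, or 0 if $e$ is unused, and put $h_{ej}=u_{ej}z_e$. All the constraints hold. ∎

Better encodings use the well-known simulation of Boolean circuits by linear constraints (cf. [15]). If $\alpha,\beta\in\{0,1\}$, then $1-\alpha$ is the negation of $\alpha$, and the inequalities

$$0\le\omega\le\alpha,\qquad\omega\le\beta,\qquad\omega\ge\alpha+\beta-1$$

force a continuous variable $\omega$ to equal their conjunction. A polynomial-time algorithm can be implemented by circuits of polynomial size. Its output bits can thus be used in a linear formulation of polynomial size in which only its input bits are declared binary.

**Proposition 4:** *Every network has an exact linear formulation of size polynomial in $E$ and $P$ with*

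$$\Big\lceil\log\min\Big\{E!,\binom{E+P-1}{P}\Big\}\Big\rceil\le E+P-1\tag{3.2}$$

*binary variables. If $P\ge E$, this number is at most $E\log\min(P/E,E)+3E$, and some network with $E$ links and $P$ paths needs at least $E\log\min(P/E,E)-2E$ integer variables in every starvation-free formulation.*

**Proof.** A consistent $b$ can be recovered from its counts $n_e=|b^{-1}(e)|$. Repeatedly find a link $e$ that lies on exactly $n_e>0$ unassigned paths, and assign those paths to $e$.

By induction, the assigned paths are exactly those whose link $b(p)$ has been processed. Indeed, the $n_e$ paths with $b(p)=e$ are still unassigned when $e$ is chosen, so they are the ones assigned to it. While unassigned paths remain, a suitable link exists: take the first link, in an order generating $b$, that lies on one of them. Note also that if this procedure assigns all paths for an arbitrary input vector, the result is consistent with the order of processing.

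There are $\binom{E+P-1}{P}$ non-negative integer vectors with $E$ entries and sum $P$, and there are $E!$ orders. Let the binary variables give a position in the lexicographic list of whichever family is smaller. The corresponding member, and from it $b$, can be computed in polynomial time. If decoding fails, output a fixed consistent assignment. Let the output bit $\eta_{ep}$ indicate that $b(p)=e$. In addition to $c\in[0,1]^E$ and feasibility, require

$$c_e-\ell_e(x)\le1-\eta_{ep},\qquad x_q-x_p\le1-\eta_{ep}\qquad(p\ni e,\ q\ni e).$$

This describes the union of the polytopes $G_b$, which proves (3.2).

For $P\ge E\ge2$, the upper estimate follows from $E!\le E^E$ and $\binom{E+P-1}{P}\le(2\mathrm eP/E)^E$, where $\mathrm e$ is Euler's number. The case $E=1$ is trivial.

For the lower estimate, put $a=\min\{E,\lceil P/E\rceil\}$. Divide the links into disjoint stars with $a$ links each and a remaining star with $s<a$ links, and take all two-link paths within each star. This uses at most $E(a-1)/2\le P$ paths. Add one-link paths to reach $P$. Then $N=(a!)^{(E-s)/a}s!$. Using $t!\ge(t/\mathrm e)^t$,

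$$\log N\ge E\log(a/\mathrm e)-s\log(a/s)\ge E\log a-2E.$$

Here $\log\mathrm e<1.45$, and the term $s\log(a/s)$, read as 0 for $s=0$, is at most $0.54a$. Proposition 2 completes the proof. ∎

The programme in Reference [1] maximises the total flow. One might hope that this objective allows weaker constraints, since only the optimal solution then has to be fair. On the star the gain is at most one variable.

**Proposition 5:** *Consider the star with $E\ge3$ links and all two-link paths. Suppose that for every $c\in[0,1]^E$, the vector $x^*(c)$ is the unique maximiser of $\sum_px_p$ over the described pairs $(c,x)$. Then the formulation has at least $\log(E!/2)$ integer variables.*

**Proof.** Given an order of the links, assign to path $\{e,f\}$ the flow $j/E^2$, where $j$ is the position of the earlier of its two links. Put $c=\ell(x)\in[0,1]^E$. The earlier link is a bottleneck, so the pair is fair and is described. Of any two orders that differ only in the last two positions, keep one. This leaves $E!/2$ orders.

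Take two of them, with flows $x$ and $x'$. Let $j\le E-2$ be the first position where they differ, occupied by $e$ and $f$, respectively. Some third link $g$ comes after position $j$ in both. Then

$$x_{ef}=x'_{ef}=x_{eg}=x'_{fg}=j/E^2,\qquad x'_{eg}>j/E^2,\qquad x_{fg}>j/E^2.$$

At the midpoint $(\bar c,\bar x)$, path $\{e,f\}$ has no bottleneck, so $\bar x\ne x^*(\bar c)$. Yet all links are saturated, so the total flow is $\frac12\sum_e\bar c_e$, which no feasible vector exceeds. If the midpoint were described, $x^*(\bar c)$ would not be the unique maximiser. The midpoint lemma gives the bound. ∎

With all capacities fixed, the fair vector is a single point and no integer variables are needed. Releasing just one capacity can already force a number of the order $E+P$.

**Proposition 6:** *For every $H\ge1$ there is a network with $6H+1$ links and $4H+1$ paths, with all capacities but one fixed, such that describing exactly its fair pairs requires at least $H$ integer variables. Each path has at most four links and each link carries at most three paths.*

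**Proof.** The paths are $s_0,\dots,s_H$ and $t_j,q_j,q'_j$ for $0\le j<H$. One link is used only by $s_0$ and has variable capacity $\tau_0\in[0,1]$. For each $j<H$ there are six further links. Dividing all capacities by $9H$ restores the earlier scaling.

| Paths using the link | Capacity |
|---|---|
| $\{s_j,t_j\}$ | $6j+2$ |
| $\{s_j,q_j\}$ and $\{s_j,q'_j\}$ | $6j+3$ each |
| $\{t_j,q_j\}$ and $\{t_j,q'_j\}$ | $6j+4$ each |
| $\{q_j,q'_j,s_{j+1}\}$ | $9j+8$ |

The network iterates a folding map, a device familiar from lower bounds for neural networks [16]. Put $\tau_{j+1}=|2\tau_j-1|$ and

$$x_{s_j}=3j+\tau_j,\qquad x_{t_j}=3j+2-\tau_j,\qquad x_{q_j}=x_{q'_j}=3j+2+\min\{\tau_j,1-\tau_j\}.$$

These flows are feasible. The variable link and the links in the first and last rows are saturated. Those in the second row are saturated exactly when $\tau_j\ge1/2$, and those in the third exactly when $\tau_j\le1/2$. Since $x_{s_j}\le x_{t_j}\le x_{q_j}<x_{s_{j+1}}$, every path has a bottleneck, and the flows are fair.

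Start from $\tau_H=1/2$ and work backwards by $\tau_j=(1\pm\tau_{j+1})/2$. This gives $2^H$ fair pairs. For any two of them there is a $j$ with $\tau_j<1/2$ in one and $\tau_j>1/2$ in the other. At their midpoint, neither $\{s_j,q_j\}$ nor $\{t_j,q_j\}$ is saturated. The remaining link of $q_j$ carries the larger flow of $s_{j+1}$. Hence the midpoint is not fair, and $k\ge H$. ∎

It remains to treat a general linear programme. Let $X(c)=\{x:Ax\le c\}$ be given by $r$ inequalities, including any sign constraints, and let $y=Fx$ be the vector of $m$ outcomes. Call $x\in X(c)$ *fair* if the sorted vector $Fx$ is lexicographically maximal over $X(c)$. The first step is a version of Kohlberg's criterion for the nucleolus [17], proved here for completeness.

**Proposition 7:** *A point $x\in X(c)$ with $y=Fx$ is fair if and only if, for each $\gamma\in\{y_1,\dots,y_m\}$, there are $w\ge0$ and $\lambda\ge0$ such that $F^{\mathsf T}w=A^{\mathsf T}\lambda$, the support of $w$ is $S_\gamma=\{i:y_i\le\gamma\}$, and $\lambda$ is supported on inequalities tight at $x$.*

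**Proof.** Let $x$ be fair, let $J$ be the set of tight inequalities, and put $S=S_\gamma$. If $A_J\delta\le0$ and $F_S\delta\ge0$, then $F_S\delta=0$. Otherwise a small step along $\delta$ would improve the $|S|$ smallest outcomes. By Farkas' lemma, $F_S^{\mathsf T}(\mathbf1+\mu)=A_J^{\mathsf T}\lambda$ for some $\mu,\lambda\ge0$. Take $w=\mathbf1+\mu$ on $S$ and zero elsewhere.

Conversely, let $x'\in X(c)$ and $y'=Fx'\ne y$. Put $\gamma=\min\{y_i:y'_i\ne y_i\}$. The corresponding multipliers give

$$w^{\mathsf T}y'=\lambda^{\mathsf T}Ax'\le\lambda^{\mathsf T}c=w^{\mathsf T}y.$$

The outcomes below $\gamma$ are unchanged, and some outcome equal to $\gamma$ changes. By the inequality, at least one outcome equal to $\gamma$ decreases. Thus the sorted $y'$ is lexicographically smaller than the sorted $y$. ∎

The next step compresses all these multipliers into one consistent assignment in an auxiliary network. Let $I$ be the set of outcome indices, taken to be disjoint from the indices of the inequalities. For a set $\Lambda$ of inequalities, put $T=I\cup\Lambda$ and

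$$L=\{v=(w,\lambda)\in\mathbb R^T:F^{\mathsf T}w=A_\Lambda^{\mathsf T}\lambda\}.$$

Call $B\subseteq T$ a *basis* if $v\mapsto v_B$ is a bijection from $L$ onto $\mathbb R^B$. There are then unique coefficients $a_{ji}$ with $v_j=\sum_{i\in B}a_{ji}v_i$ on $L$. Regard the elements of $B$ as links, and for each $j\in T\setminus B$ define the path $p_j=\{i\in B:a_{ji}\ne0\}$.

A *certificate* is a triple $(\Lambda,B,b)$ in which $B$ is a basis, all paths $p_j$ are non-empty, and $b$ is a consistent assignment of links $b(j)\in p_j$ such that $a_{j,b(j)}>0$ for every $j\in T\setminus B$.

**Proposition 8:** *A point $x\in X(c)$ with $y=Fx$ is fair if and only if there are a certificate $(\Lambda,B,b)$ and a vector $z\in\mathbb R^T$ such that*

$$A_\Lambda x=c_\Lambda,\qquad z_I=y,\qquad z_j=z_{b(j)}\le z_i\quad(j\in T\setminus B,\ i\in p_j).\tag{3.3}$$

*The entries of $z$ can be chosen among those of $y$.*

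**Proof.** Assume (3.3) and fix an outcome value $\gamma$. Let $\rho(i)$ be the position of $i\in B$ in an order generating $b$. For a large number $t$, define $v\in L$ by setting, for $i\in B$, $v_i=t^{-\rho(i)}$ if $z_i\le\gamma$ and $v_i=0$ otherwise.

Let $j\in T\setminus B$. If $z_j>\gamma$, then $v_i=0$ for all $i\in p_j$, so $v_j=0$. If $z_j\le\gamma$, then the positive term $a_{j,b(j)}t^{-\rho(b(j))}$ dominates the sum defining $v_j$, so $v_j>0$. Thus $v\ge0$ and its support is $\{j:z_j\le\gamma\}$. By Proposition 7, $x$ is fair.

Now let $x$ be fair, with distinct outcome values $\gamma_1<\dots<\gamma_s$. Let $v^1,\dots,v^s$ be the vectors $(w,\lambda)$ from Proposition 7, and let $U_h$ be the support of $v^1+\dots+v^h$. Then $U_h\cap I=S_{\gamma_h}$. Put $T=U_s$ and $\Lambda=T\setminus I$. All inequalities in $\Lambda$ are tight.

The pointed polyhedral cone $D=L\cap\mathbb R^T_{\ge0}$ contains a strictly positive vector, so it spans $L$. The sets $\{v\in D:\operatorname{supp}v\subseteq U_h\}$ form a chain of its faces. Extend this chain to a complete one,

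$$\{0\}=D_0\subset D_1\subset\dots\subset D_d=D,\qquad\dim D_g=g.$$

Let $V_g$ be the union of the supports of the vectors in $D_g$. Then $D_g=\{v\in D:\operatorname{supp}v\subseteq V_g\}$, and $D_g$ contains a vector that is positive on all of $V_g$. Its linear span is therefore $L_g=\{v\in L:\operatorname{supp}v\subseteq V_g\}$. The sets $V_g$ increase strictly from $\emptyset$ to $T$, and every $U_h$ is among them.

Choose $i_g\in V_g\setminus V_{g-1}$ for each $g\ge1$. The coordinate $v_{i_g}$ vanishes on $L_{g-1}$ but not on $L_g$. By dimension, $L_{g-1}=\{v\in L_g:v_{i_g}=0\}$, and downward induction gives

$$L_g=\{v\in L:v_{i_{g+1}}=\dots=v_{i_d}=0\}.\tag{3.4}$$

The case $g=0$ shows that $B=\{i_1,\dots,i_d\}$ is a basis.

Let $j\in V_g\setminus V_{g-1}$, $j\notin B$. By (3.4), the vector of $L$ whose $B$-coordinates are 1 at $i_f$ and 0 elsewhere lies in $L_f$. Hence $a_{j,i_f}=0$ for $f<g$. A vector $v\in D_g$ that is positive on $V_g$ then gives $0<v_j=a_{j,i_g}v_{i_g}$, so $a_{j,i_g}>0$. Thus $b(j)=i_g$ is the first link of $p_j$ in the order $i_1,\dots,i_d$, and $(\Lambda,B,b)$ is a certificate.

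Finally, put $z_j=\gamma_h$, where $h$ is the least index with $j\in U_h$. Then $z_I=y$. The vector $z$ is constant on each set $V_g\setminus V_{g-1}$, and these constants are non-decreasing in $g$. This proves (3.3). ∎

The encoding by counts now carries over from networks to linear programmes.

**Proposition 9:** *Let $A$ and $F$ be rational, let $C\subset\mathbb R^r$ be a polytope given by rational inequalities, and let $Q=\{(c,x):c\in C,\ Ax\le c\}$ be bounded. The set of pairs in $Q$ with $x$ fair in $X(c)$ has a linear formulation with $2m+3r$ binary variables and size polynomial in the encoding length of $A$, $F$ and $C$. There are instances, with $C$ a segment, that require $\Omega(m+r)$ integer variables.*

**Proof.** Encode $\Lambda$ by $r$ bits and $B$ by $m+r$ bits. The counts $|b^{-1}(i)|$, $i\in B$, have sum $|T|-|B|$. Written in unary, each followed by a separator, they occupy $|T|\le m+r$ bits.

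From these $2m+3r$ bits, a polynomial-time algorithm checks that $B$ is a basis and finds the coefficients $a_{ji}$ by Gaussian elimination. It recovers $b$ as in Proposition 4 and checks the signs. It outputs a validity bit, a bit $\alpha_l$ indicating whether $l\in\Lambda$, and a bit $\beta_{ij}$ indicating whether (3.3) requires $z_i\le z_j$. Equalities are treated as pairs of inequalities.

Simulate this algorithm by linear constraints and require the validity bit to equal 1. Let $M$ bound all slacks $c_l-A_lx$ and all values $|(Fx)_i|$ on $Q$. Introduce $z_j\in[-M,M]$ for every outcome and every inequality, and require

$$(c,x)\in Q,\qquad z_I=Fx,\qquad c_l-A_lx\le M(1-\alpha_l),\qquad z_i-z_j\le2M(1-\beta_{ij}).$$

By Proposition 8, exactly the fair pairs are described. The networks of Proposition 6 have $m=4H+1$ and $r=10H+2$, and give the lower bound. ∎

Proposition 9 covers, in particular, traffic streams that may be split among several candidate paths. The formulation needs bounds on primal quantities only. Linearity cannot be relaxed to the convexity assumed in Reference [1]. For $X(c)=\{x\ge0:x^2\le c\}$ and the single outcome $x$, the fair pairs form an arc of a parabola, so by the midpoint lemma no finite number of integer variables suffices.

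These results count variables and make no claim about the running time of a solver. Two questions remain open. The first is whether every individual network has an exact formulation of polynomial size with $O(\log N)$ integer variables. The second is how far the bound for approximate fairness can fall when the ratio of the largest to the smallest capacity is limited, since the proof of Proposition 2 uses widely spread capacities.
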